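\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sO}{\mathscr O}
\newcommand{\EE}{\mathbb E}
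\newcommand{\RR}{\mathbb R}
\newcommand{\strip}{\mathbb S}
\newcommand{\Dh}[1]{D_{\mathrm H,#1}}
\newcommand{\hD}{\widehat D}
\newcommand{\hV}{\widehat V}
\newcommand{\fid}{\mathrm{fid}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\title{\Large\textbf{Second-order asymptotics of generalized\\ quantum asymptotic equipartition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized quantum asymptotic equipartition property (AEP) of Fang, Fawzi and Fawzi gives the growth rate of the smoothed divergences between two sequences of convex sets which, together with their polars, are stable under tensor products. Its quantitative form has remainder $O(n^{2/3}\log n)$. We show that the remainder is of order $\sqrt n$ and study its coefficient. We work in finite dimension and at a fixed error $\ve$, and we assume that every single-copy null state has finite relative entropy to the alternative set. For an i.i.d.\ null state we prove a Gaussian expansion with remainder $O(\log n)$. Its variance is defined on a single copy, even when the relative entropy needs regularization. For a composite, correlated null hypothesis, let $V_-$ and $V_+$ be the extreme variances of the least distinguishable single-copy null states. We prove that the coefficient lies asymptotically between $-\sqrt{2V_+\log(1/\ve)}$ and the Gaussian value $\min_\pm\sqrt{V_\pm}\,\Phi^{-1}(\ve)$. The Gaussian value is exact if the null sets are stable under conditioning, which covers arbitrarily varying sources and channel outputs on entangled inputs. The other end of the interval is attained by an example satisfying all the original assumptions. Permutation invariance is not needed for these results.
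\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

The AEP expresses one-shot information quantities of many copies of a system in terms of the relative entropy. For two fixed quantum states it is known to second order. Tomamichel and Hayashi~\cite{TH13} and Li~\cite{Li14}, extending the classical result of Strassen~\cite{Str62}, proved that
\begin{align}\label{eq:iid}
\Dh{\ve}(\rho^{\ox n}\|\sigma^{\ox n})=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(\ve)+O(\log n).
\end{align}
Here $\Dh{\ve}$ is the hypothesis testing relative entropy, $V$ is the relative entropy variance and $\Phi$ is the standard normal distribution function.

Often the two states are only known to lie in sets $\sA_n$ and $\sB_n$, whose elements may be entangled across the copies. Fang, Fawzi and Fawzi~\cite{FFF24} considered sequences of sets which are (A.1) convex and compact, (A.2) permutation invariant, (A.3) closed under tensor products, and (A.4) such that their positive polars are closed under tensor products. Under an additional boundedness condition, their generalized AEP reads
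\begin{align}\label{eq:fff}
\Dh{\ve}(\sA_n\|\sB_n)=nD^\infty(\sA\|\sB)+O(n^{2/3}\log n),
\end{align}
and likewise for the smoothed max-relative entropy. The rate is the regularized relative entropy $D^\infty(\sA\|\sB)=\lim_n\frac1nD(\sA_n\|\sB_n)$. They asked whether the remainder can be reduced to $O(\sqrt n)$.

The closest later work is that of Beigi, Rubboli and Tomamichel~\cite{BRT25}, who gave a single-copy criterion for the regularization to be unnecessary when the null hypothesis is i.i.d., and that of Fang and Hayashi~\cite{FH25} on error exponents. Under other axioms, first-order results include the composite i.i.d.\ Stein's lemma~\cite{BBH21}, the generalized quantum Stein's lemma~\cite{HY24,Lam24} and doubly composite versions of it~\cite{Lam25,MU26}.

We ask for the analogue of Eq.~\eqref{eq:iid}, including the coefficient of $\sqrt n$. There are two obstacles. When regularization is needed, no pair in $\sA_1\times\sB_1$ achieves the rate, so it is not clear what the variance should be. Moreover, a correlated null hypothesis need not obey a central limit theorem. We are not aware of a published determination of the coefficient in this framework.

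\subsection{Main Results}

\subsubsection*{Second-order generalized AEP}

From the single-copy set $\sB_1$ we construct two continuous functions $\hD(\rho)$ and $\hV(\rho)$ of a state $\rho$. They equal $D(\rho\|\sigma)$ and $V(\rho\|\sigma)$ if $\sB_1=\{\sigma\}$. Let $D_*$ be the minimum of $\hD$ on $\sA_1$, and let $V_-$ and $V_+$ be the smallest and largest values of $\hV$ among the minimizers. Put $V_\ve=V_+$ for $\ve\le1/2$ and $V_\ve=V_-$ for $\ve>1/2$.

\begin{theorem}[Second-order generalized AEP, informal]\label{thm:informal}
Let $\{\sA_n\}$ and $\{\sB_n\}$ satisfy (A.1), (A.3) and (A.4) in finite dimension, and suppose that $D(\rho\|\sB_1)<\infty$ for all $\rho\in\sA_1$. Fix $\ve\in(0,1)$. Then
\begin{align}\label{eq:introbounds}
-\sqrt{2V_+\log\tfrac1\ve}-o(1)\le\frac{\Dh{\ve}(\sA_n\|\sB_n)-nD_*}{\sqrt n}\le\sqrt{V_\ve}\,\Phi^{-1}(\ve)+o(1).
\end{align}
The upper bound is attained whenever $\{\sA_n\}$ is stable under conditioning, and the lower bound is attained by an example. If $\sA_n=\{\rho^{\ox n}\}$, then
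\begin{align}\label{eq:introiid}
\Dh{\ve}(\rho^{\ox n}\|\sB_n)=n\hD(\rho)+\sqrt{n\hV(\rho)}\,\Phi^{-1}(\ve)+O(\log n).
\end{align}
\end{theorem}

Stability under conditioning means that measuring all systems but one, each separately, leaves the remaining system in a state of $\sA_1$. The formal statement is Theorem~\ref{thm:main}, which also treats the smoothed max-relative entropy. Some comments follow.

\begin{itemize}
\item (\emph{Leading term.}) If (A.2) holds as well, the first-order theorem of~\cite{FFF24} identifies $D_*$ with $D^\infty(\sA\|\sB)$. So the remainder in Eq.~\eqref{eq:fff} is $O(\sqrt n)$ under our support condition.
\item (\emph{Generality.}) We use (A.3) and (A.4) only for tensor powers of single-copy operators. We assume neither additivity, nor uniqueness of optimizers, nor full rank of the null states.
\item (\emph{Support condition.}) It holds whenever $\sB_1$ contains a positive definite operator. It also follows from the boundedness condition in the main theorem of~\cite{FFF24}, which asks for $D_{\max}(\rho_n\|\sigma_n)=O(n)$ uniformly over all pairs. It cannot simply be dropped (Remark~\ref{rem:support}), although the first-order limit in~\cite{FFF24} does not need it.
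\item (\emph{Sharpness.}) The two ends of Eq.~\eqref{eq:introbounds} occur for families that satisfy (A.1)--(A.4) and have the same $\sA_1$ and $\sB_n$. Hence these axioms do not imply a Gaussian law. The order of the remainder in Eq.~\eqref{eq:introiid} is optimal already for two classical distributions~\cite{Str62}.
\item (\emph{Uniformity.}) The bound in~\cite{FFF24} has an explicit dependence on $\ve$. Our expansions are for fixed $\ve$ and fixed sets.
\end{itemize}

The proof works with purifications. The max-relative entropy to $\sB_1$ and the fidelity with $\sB_1$ define two dual norms on them. Complex interpolation between these norms produces a flow on the unit sphere, which we show to be Hamiltonian with energy $\hD$. Conservation of energy leads to the Gaussian law~\eqref{eq:introiid}. Conservation of volume lets us pass from tensor powers to correlated states.

\subsubsection*{Quantum Stein's lemma with composite hypotheses}

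Theorem~\ref{thm:informal} gives second-order versions of the composite Stein's lemma. Examples are testing any bipartite state against the Rains set and, under the support condition, adversarial channel discrimination~\cite{FFF25} against a non-adaptive adversary with entangled inputs. We also prove a finite-$n$ result for an arbitrary permutation-invariant null state $\rho_n$ (Theorem~\ref{thm:spectrum}). Up to $O(\log n)$ and a change of $1/n$ in $\ve$, the quantity $\Dh{\ve}(\rho_n\|\sB_n)$ is the $\ve$-quantile of a distribution which depends only on $\rho_n$ and $\sB_1$.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and introduces the two norms. Section~\ref{sec:flow} constructs the flow and the functions $\hD$ and $\hV$. Section~\ref{sec:aep} states and proves the main theorem. Section~\ref{sec:stein} contains the consequences for hypothesis testing, and Section~\ref{sec:discussion} lists open problems.

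\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Hilbert space $\cH$ has finite dimension $d$. Logarithms are natural, and $G$ is a standard normal variable independent of everything else. Constants $C$ do not depend on $n$ and may change from line to line. A sequence is \emph{negligible} if it is $O(n^{-k})$ for every $k$.

For possibly rectangular matrices we write $\ip xy=\tr[x^*y]$ and $\|x\|^2=\ip xx$. The trace norm and the operator norm are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We regard $x$ as a vector purifying $xx^*$, on which operators act by left multiplication. The permutation-invariant operators on $\cH^{\ox n}$ form the symmetric subspace $\Sym_n$ of $(\mathbb C^{d\times d})^{\ox n}$. By Schur's lemma the projection onto it is
\begin{align}\label{eq:coherent}
\Pi_n=d_n\int\kb{x^{\ox n}}{x^{\ox n}}\,dx,\qquad d_n=\dim\Sym_n\le(n+1)^{d^2},
\end{align}
where $dx$ is the uniform probability measure on the unit sphere of $\mathbb C^{d\times d}$.

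Let $\strip=\{z:|\re z|<1/2\}$. A bounded analytic function on a strip has boundary values almost everywhere and is their Poisson integral. Conditions on boundary values are always meant almost everywhere.

\subsection{Quantum divergences}

For a state $\rho$ and $\sigma\ge0$, let $D(\rho\|\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. Let $D_{\max}(\rho\|\sigma)=\inf\{R:\rho\le e^R\sigma\}$ and
\begin{align*}
\Dh{\ve}(\rho\|\sigma)&=-\log\min\{\tr[\sigma T]:0\le T\le I,\ \tr[\rho(I-T)]\le\ve\},\\
D_{\max,\ve}(\rho\|\sigma)&=\min\{D_{\max}(\tilde\rho\|\sigma):\tilde\rho\ge0,\ \tr\tilde\rho\le1,\ \|\tilde\rho^{1/2}\rho^{1/2}\|_1^2\ge1-\ve^2\}.
\end{align*}
A divergence between two sets is the infimum over pairs of their elements. By~\cite[Theorem 4]{ABJT19}, for $\ve\in(0,1)$ and $0<\delta<1-\ve^2$,
\begin{align}\label{eq:abjt}
\Dh{1-\ve^2-\delta}(\rho\|\sigma)-\log\frac4{\delta^2}\le D_{\max,\ve}(\rho\|\sigma)-\log\frac1{1-\ve^2}\le\Dh{1-\ve^2}(\rho\|\sigma).
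\end{align}

\subsection{Support function and two dual norms}

Let $\sC$ be a nonempty compact convex set of positive semidefinite operators. Its support function is $h_\sC(X)=\max_{\sigma\in\sC}\tr[\sigma X]$. The next lemma is a version of the superadditivity result of~\cite{FFF24} at R\'enyi order $1/2$.

\begin{lemma}[Fidelity with tensor powers]\label{lem:mult}
Suppose that $\sigma_n\ge0$ satisfies $\tr[\sigma_nX^{\ox n}]\le h_\sC(X)^n$ for all $X\ge0$. Then $\|\sigma_n^{1/2}y^{\ox n}\|_1\le\max_{\sigma\in\sC}\|\sigma^{1/2}y\|_1^n$ for every matrix $y$.
\end{lemma}

\begin{proof}
For $X>0$, the Cauchy--Schwarz inequality gives
\[
\|\sigma_n^{1/2}y^{\ox n}\|_1^{1/n}\le\big(h_\sC(X)\tr[yy^*X^{-1}]\big)^{1/2}\le\max_{\sigma\in\sC}\tfrac12\big(\tr[\sigma X]+\tr[yy^*X^{-1}]\big).
\]
Take the infimum over $X$ and exchange it with the maximum by Sion's theorem~\cite{Sio58}. For fixed $\sigma$ the infimum is $\|\sigma^{1/2}y\|_1$, by Alberti's formula for the fidelity~\cite{Alb83}.
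\end{proof}

Suppose now that $\sC$ contains a positive definite operator. Define
\begin{align}\label{eq:norms}
\|x\|_{\max}=\min\{a\ge0:xx^*\le a^2\sigma\text{ for some }\sigma\in\sC\},\qquad
\|y\|_\fid=\max_{\sigma\in\sC}\|\sigma^{1/2}y\|_1.
\end{align}
The set $\{x:\|x\|_{\max}\le1\}$ is a compact balanced neighbourhood of $0$. It is convex because $x\mapsto xx^*$ is operator convex. Its elements are the matrices $\sigma^{1/2}K$ with $\sigma\in\sC$ and $\|K\|_\infty\le1$. Hence $\|\cdot\|_{\max}$ is a norm, and $\|\cdot\|_\fid$ is its dual with respect to $\ip\cdot\cdot$.

\begin{lemma}[One-shot bounds]\label{lem:oneshot}
Let $\rho=\Psi\Psi^*$ be a state, let $u$ be a matrix of the same size as $\Psi$, and let $a,\gamma>0$.
\begin{enumerate}
\item[(i)] If $\|u\|_{\max}\le a$ and $|\ip\Psi u|\ge\sqrt\ve\,\|u\|+\gamma$, then $\Dh{\ve}(\rho\|\sC)\le2\log(a/\gamma)$.
\item[(ii)] If $\|u\|_\fid\le a$ and $|\ip\Psi u|\ge\sqrt{1-\ve}\,\|u\|+\gamma$, then $\Dh{\ve}(\rho\|\sC)\ge2\log(\gamma/a)$.
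\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $uu^*\le a^2\sigma$ with $\sigma\in\sC$. Any test $T$ with $\tr[\rho(I-T)]\le\ve$ satisfies
\[
|\ip\Psi u|\le\|(I-T)\Psi\|\,\|u\|+\|Tu\|\le\sqrt\ve\,\|u\|+a\sqrt{\tr[\sigma T]},
\]
so $\tr[\sigma T]\ge\gamma^2/a^2$.

(ii) For $A,B\ge0$, the projection $T$ onto the positive part of $A-B$ satisfies $\tr[A(I-T)]+\tr[BT]\le\tr[A^{1/2}B^{1/2}]$~\cite{ACM07}. Given $\sigma\in\sC$, take $A=uu^*$ and $B=\gamma^4a^{-2}\sigma$. The right-hand side is at most $\gamma^2a^{-1}\|\sigma^{1/2}u\|_1\le\gamma^2$. Thus $\|(I-T)u\|\le\gamma$ and $\tr[\sigma T]\le a^2/\gamma^2$. Finally, $|\ip\Psi u|\le\|T\Psi\|\,\|u\|+\gamma$ forces $\tr[\rho T]\ge1-\ve$.
\end{proof}

\section{Interpolation flow and single-copy variance}\label{sec:flow}

In this section $\sB_1$ is a compact convex set of positive semidefinite operators on $\cH$ containing a positive definite one. The norms~\eqref{eq:norms} refer to $\sC=\sB_1$, and all matrices have $d$ rows.

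We use the following theorem on interpolation between a space and its dual~\cite{Pis96,CS98,Wat00}. Let $\|\cdot\|_{(0)}$ be any norm on a finite-dimensional complex Hilbert space, and let $\|\cdot\|_{(1)}$ be its dual with respect to the inner product. Then the Hilbert norm is given by
\begin{align}\label{eq:interp}
\|x\|=\inf_f\ \sup_{t\in\RR}\ \max\big\{\|f(-\tfrac12+it)\|_{(0)},\ \|f(\tfrac12+it)\|_{(1)}\big\},
\end{align}
where $f$ ranges over the bounded continuous functions on $\overline\strip$ which are analytic in $\strip$ and satisfy $f(0)=x$.

\begin{lemma}[Extremal function]\label{lem:extremal}
For each matrix $x$ there is a unique bounded analytic function $z\mapsto x(z)$ on $\strip$ with
\begin{align}\label{eq:extremal}
x(0)=x,\qquad\|x(-\tfrac12+it)\|_{\max}\le\|x\|,\qquad\|x(\tfrac12+it)\|_\fid\le\|x\|.
\end{align}
It satisfies $\ip{x(-\bar z)}{x(z)}=\|x\|^2$ on $\strip$. In particular, $\|x(it)\|=\|x\|$ for real $t$.
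\end{lemma}

\begin{proof}
Take a minimizing sequence in Eq.~\eqref{eq:interp}. Along a subsequence its boundary values converge weak-$*$ in $L^\infty$. The Poisson integral of the limit is a bounded pointwise limit of analytic functions, hence analytic. The constraints are closed and convex, so they pass to the limit. This proves existence.

Let $x(\cdot)$ and $y(\cdot)$ satisfy Eq.~\eqref{eq:extremal} for $x$ and $y$. The function
\begin{align}\label{eq:pairing}
\varphi(z)=\ip{x(-\bar z)}{y(z)}
\end{align}
is bounded and analytic. By duality of the two norms, $|\varphi|\le\|x\|\|y\|$ on both boundary lines and hence on $\strip$. If $y=x$, this bound is attained at $0$, so $\varphi\equiv\|x\|^2$. This gives the stated identity. It also shows that two solutions for the same $x$ are at distance zero on the imaginary axis, so they coincide.
\end{proof}

\begin{definition}\label{def:DV}
Put $\Omega x=x'(0)$ and $\cE(x)=\ip x{\Omega x}$. For a state $\rho=xx^*$ define
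\[
\hD(\rho)=\cE(x),\qquad\hV(\rho)=\|\Omega x-\cE(x)x\|^2.
\]
\end{definition}

The number $\cE(x)$ is real because $\|x(it)\|$ is constant. The map $\Omega$ is in general nonlinear, but uniqueness gives $\Omega(\lambda x)=\lambda\Omega x$ for $\lambda\in\mathbb C$. If $JJ^*=I$, then $x(z)J$ is the extremal function of $xJ$. So $\hD$ and $\hV$ do not depend on the purification. Equivalence of norms gives $\|x(z)\|\le C\|x\|$ on $\strip$. By Cauchy's estimates, each derivative of $x(\cdot)$ obeys a bound of the same form on $|\re z|\le1/4$.

In interpolation theory, $\Omega$ is the derivation of Rochberg and Weiss~\cite{RW83}, and $\cE$ is analogous to Kalton's indicator function~\cite{Kal92}. Continuity of extremal functions was studied by Daher~\cite{Dah95}. For earlier uses of complex interpolation with quantum divergences, see~\cite{Bei13,SBT17}.

\begin{remark}
Let $\sigma\in\sB_1$ and $\supp\rho\subseteq\supp\sigma$. Suppose that $h_{\sB_1}(\sigma^{-1/2-it}\rho\,\sigma^{-1/2+it})\le1$ for all $t$, with powers taken on the support. This is the additivity criterion of~\cite{BRT25}, and it holds when $\sB_1=\{\sigma\}$. By Cauchy--Schwarz, $x(z)=\sigma^{-z}\rho^{1/2+z}$ then satisfies Eq.~\eqref{eq:extremal}. Hence $\hD(\rho)=D(\rho\|\sigma)$ and $\hV(\rho)=V(\rho\|\sigma)$ in this case.
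\end{remark}

\begin{lemma}[Hamiltonian flow]\label{lem:flow}
The following statements hold.
\begin{enumerate}
\item[(i)] The curve $x_t=x(it)$ is the unique solution of $\dot x_t=i\Omega x_t$ with $x_0=x$. The extremal function of $x_t$ is $z\mapsto x(z+it)$.
\item[(ii)] For $\|x\|,\|y\|\le2$ we have $\|\Omega x-\Omega y\|\le C\|x-y\|^{1/2}$ and
\begin{align}\label{eq:taylor}
\big|\cE(y)-\cE(x)-2\re\ip{\Omega x}{y-x}\big|\le C\|x-y\|^{3/2}.
\end{align}
\item[(iii)] The flow $x\mapsto x_t$ preserves $\cE$ and the uniform measure on the unit sphere.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $z\mapsto\tan(\pi z/2)$ sends $\strip$ conformally onto the unit disc. The Schwarz--Pick lemma, applied to the function~\eqref{eq:pairing} divided by $\|x\|\|y\|$, gives
\begin{align}\label{eq:pick}
\big|\ip x{\Omega y}-\ip{\Omega x}y\big|=|\varphi'(0)|\le\pi\big(\|x\|\|y\|-|\ip xy|\big)\le\tfrac\pi2\|x-y\|^2.
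\end{align}
Since $\cE$ is real, it follows that
\begin{align}\label{eq:onesided}
\big|\im\ip{x-y}{\Omega x-\Omega y}\big|\le\tfrac\pi2\|x-y\|^2.
\end{align}

(i) The shifted function satisfies Eq.~\eqref{eq:extremal} for $x_t$. So it is the extremal function of $x_t$, and $\dot x_t=ix'(it)=i\Omega x_t$. By Eq.~\eqref{eq:onesided} and Gr\"onwall's inequality, any two solutions of this equation obey $\|x_t-y_t\|\le e^{\pi|t|/2}\|x_0-y_0\|$.

(ii) The curve $x_t-y_t$ has a bounded second derivative. Taylor's formula and the last estimate give $\|\Omega x-\Omega y\|\le C\|x-y\|/t+Ct$ for $0<t\le2$. Choose $t=\|x-y\|^{1/2}$. Eq.~\eqref{eq:taylor} then follows from Eq.~\eqref{eq:pick} and the identity
\[
\cE(y)-\cE(x)=\ip{y-x}{\Omega y}+\ip{\Omega x}{y-x}+\big(\ip x{\Omega y}-\ip{\Omega x}y\big).
\]

(iii) By (ii) and homogeneity, $\cE$ is $C^1$ with real gradient $2\Omega$. So $\frac d{dt}\cE(x_t)=2\re\ip{\Omega x_t}{i\Omega x_t}=0$.

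Let $\Omega_k$ be the convolution of $\Omega$ with a smooth mollifier of radius $1/k$. Then $i\Omega_k$ is a smooth Hamiltonian vector field, and it grows at most linearly, uniformly in $k$. Its flow preserves Lebesgue measure by Liouville's theorem. Over a bounded time interval, forward or backward, these flows map a given ball into one fixed ball. Since $\Omega_k\to\Omega$ locally uniformly, Eq.~\eqref{eq:onesided} and Gr\"onwall's inequality show that they converge locally uniformly to $x\mapsto x_t$. Testing against continuous functions of compact support, we find that $x\mapsto x_t$ preserves Lebesgue measure. It also preserves the norm and commutes with dilations, so it preserves the measure on the sphere.
\end{proof}

In particular $\hD$ and $\hV$ are continuous. For unit $x$ and real $|s|\le1/4$, parts (i) and (iii) give
\begin{align}\label{eq:normshift}
\|x(s+it)\|^2=1+2s\,\cE(x)+O(s^2),\qquad\text{uniformly in $x$ and $t$.}
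\end{align}

\begin{lemma}[Convexity and continuity]\label{lem:convex}
The function $\hD$ is convex. For all states $\rho,\tau$ and all $n\ge2$,
\begin{align}\label{eq:afw}
\hD(\rho)-\hD(\tau)\le C\log n\;\|\rho-\tau\|_1+1/n.
\end{align}
\end{lemma}

\begin{proof}
Let $y(\cdot)$ be bounded and analytic on $\strip$, with $y(0)=x$ a unit vector and $\|y(it)\|\le1$. Suppose first that $\|y(\frac12+it)\|_\fid\le1$. Then $\ip{x(-\bar z)}{y(z)}$ has modulus at most $1$ for $0\le\re z<1/2$ and equals $1$ at $0$. Differentiating along the real axis gives $\re\ip x{y'(0)}\le\cE(x)$. If instead $\|y(-\frac12+it)\|_{\max}\le1$, the function $\ip{y(-\bar z)}{x(z)}$ gives the opposite inequality.

Let $\rho_j=x_jx_j^*$ be two states and let $p_1,p_2>0$ sum to $1$. The block matrix $x=[p_1^{1/2}x_1,\ p_2^{1/2}x_2]$ purifies $p_1\rho_1+p_2\rho_2$. The function $[p_1^{1/2+z}x_1(z),\ p_2^{1/2+z}x_2(z)]$ falls under the first case, by the triangle inequality. The function $[p_1^{1/2}x_1(z),\ p_2^{1/2}x_2(z)]$ falls under the second, by convexity of $\sB_1$. Hence
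\[
\sum_jp_j\log p_j\le\hD\Big(\sum_jp_j\rho_j\Big)-\sum_jp_j\hD(\rho_j)\le0.
\]
We finish with the argument of Alicki, Fannes and Winter~\cite{Win16}. Let $\theta=\frac12\|\rho-\tau\|_1>0$ and write $\rho+\theta\omega=\tau+\theta\omega'$ with states $\omega,\omega'$. Divide by $1+\theta$, and apply the lower bound to the left side and the upper bound to the right side. As $\hD$ is bounded, we get $\hD(\rho)-\hD(\tau)\le C\theta+\theta\log(1/\theta)$. Finally, $\theta\log(1/\theta)\le\theta\log n+1/n$.
\end{proof}

\section{Second-order generalized quantum AEP}\label{sec:aep}

We need only the following consequences of the axioms in~\cite{FFF24}.

\begin{assumption}\label{ass}
The sets $\sC_n$ of positive semidefinite operators on $\cH^{\ox n}$ satisfy, for all $n\ge1$:
\begin{itemize}
\item (P.1) $\sC_n$ is nonempty, convex and compact;
\item (P.2) $\sigma^{\ox n}\in\sC_n$ for all $\sigma\in\sC_1$;
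\item (P.3) $h_{\sC_n}(X^{\ox n})\le h_{\sC_1}(X)^n$ for all $X\ge0$.
\end{itemize}
\end{assumption}

As shown in~\cite{FFF24}, the polar condition (A.4) is equivalent to $h_{\sC_{m+k}}(X\ox Y)\le h_{\sC_m}(X)h_{\sC_k}(Y)$ for $X,Y\ge0$. So (A.1), (A.3) and (A.4) imply Assumption~\ref{ass}, and all the examples of that paper are covered. The assumption also holds for mixtures of i.i.d.\ states drawn from a compact convex set, which in general violate (A.3).

\begin{definition}[Stability under conditioning]\label{def:cond}
Sets of states $\{\sA_n\}$ are stable under conditioning if, for all $\rho_n\in\sA_n$, every site $j$ and all $X_i\ge0$ $(i\ne j)$, the operator $\tr_{\ne j}\big[\rho_n\,(I_j\ox\bigotimes_{i\ne j}X_i)\big]$ is a nonnegative multiple of a state in $\sA_1$.
\end{definition}

This is a form of the compatibility condition used in~\cite{BHLP20}. It holds for mixtures of products of states from a convex set $\sA_1$. It also holds if $\sA_n$ is the set of all outputs of $\cN^{\ox n}$ for a channel $\cN$, because conditioning an output on $X_i$ is the same as conditioning the input on $\cN^\dagger(X_i)$.

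Our support condition is
\begin{align}\tag{S}\label{eq:S}
D(\rho\|\sB_1)<\infty\quad\text{for all }\rho\in\sA_1.
\end{align}
Let $P$ project onto the support of an element of $\sB_1$ of maximal rank. By convexity and~\eqref{eq:S}, all of $\sA_1$ and $\sB_1$ is supported on $P$. Applying (P.3) to $X=P+\lambda(I-P)$ with $\lambda\to\infty$ shows that $\sA_n$ and $\sB_n$ are supported on $P^{\ox n}$. We therefore replace $\cH$ by $P\cH$. Then $\sB_1$ contains a positive definite operator and Section~\ref{sec:flow} applies. Set
\[
D_*=\min_{\sA_1}\hD,\qquad\sO=\{\rho\in\sA_1:\hD(\rho)=D_*\},\qquad V_-=\min_\sO\hV,\qquad V_+=\max_\sO\hV.
\]
With $V_\ve$ as in the introduction, $\sqrt{V_\ve}\,\Phi^{-1}(\ve)$ is the minimum of $\sqrt v\,\Phi^{-1}(\ve)$ over $v\in[V_-,V_+]$.

\begin{theorem}[Second-order generalized AEP]\label{thm:main}
Let $\{\sA_n\}$ be sets of states and $\{\sB_n\}$ sets of positive semidefinite operators. Suppose that both sequences satisfy Assumption~\ref{ass} and that~\eqref{eq:S} holds. Fix $\ve\in(0,1)$.
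\begin{enumerate}
\item[(a)] For every state $\rho$ with $D(\rho\|\sB_1)<\infty$,
\[
\Dh{\ve}(\rho^{\ox n}\|\sB_n)=n\hD(\rho)+\sqrt{n\hV(\rho)}\,\Phi^{-1}(\ve)+O(\log n).
\]
\item[(b)] For the composite null hypothesis,
\[
-\sqrt{2nV_+\log\tfrac1\ve}-o(\sqrt n)\le\Dh{\ve}(\sA_n\|\sB_n)-nD_*\le\sqrt{nV_\ve}\,\Phi^{-1}(\ve)+O(\log n).
\]
\item[(c)] If $\{\sA_n\}$ is stable under conditioning, then
\[
\Dh{\ve}(\sA_n\|\sB_n)=nD_*+\sqrt{nV_\ve}\,\Phi^{-1}(\ve)+o(\sqrt n).
\]
\item[(d)] There are qubit families satisfying (A.1)--(A.4) and~\eqref{eq:S}, with $V_+>0$, for which the lower bound in (b) is an equality up to $o(\sqrt n)$ for every $\ve$.
\end{enumerate}
The same statements hold with $D_{\max,\sqrt{1-\ve}}$ in place of $\Dh{\ve}$.
\end{theorem}

\subsection{Lemmas required to prove the second-order AEP}

On $n$ copies, the norms~\eqref{eq:norms} refer to $\sB_n$. By (P.2) and Lemma~\ref{lem:mult},
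\begin{align}\label{eq:tensor}
\|x^{\ox n}\|_{\max}\le\|x\|_{\max}^n,\qquad\|x^{\ox n}\|_\fid\le\|x\|_\fid^n.
\end{align}
We first split a tensor power at a threshold $r$. For a unit vector $x\in\mathbb C^{d\times d}$, $r\in\RR$ and $m\ge1$, define
\begin{align}\label{eq:u}
u_\pm(x)=\pm\frac1{2\pi i}\int_{\re z=\pm a}e^{mz^2-rz}\,x(z)^{\ox n}\,\frac{dz}z,\qquad
U_\pm=d_n\int\kb{u_\pm(x)}{x^{\ox n}}\,dx.
\end{align}
The lines are oriented upwards. By Cauchy's theorem and dominated convergence, the choice of $a\in(0,1/2]$ does not matter. The map $x\mapsto x(z)$ is continuous by Lemma~\ref{lem:flow} and Vitali's theorem, so $U_\pm$ is well defined. The scalar version of the contour integral is
\begin{align}\label{eq:scalar}
\pm\frac1{2\pi i}\int_{\re z=\pm a}e^{mz^2+\lambda z}\,\frac{dz}z=\Phi\Big(\pm\frac\lambda{\sqrt{2m}}\Big),\qquad\lambda\in\RR.
\end{align}

\begin{lemma}[Splitting]\label{lem:split}
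We have $u_+(x)+u_-(x)=x^{\ox n}$ and
\begin{align}\label{eq:split}
\|u_+(x)\|_\fid\le e^{m/4-r/2},\qquad\|u_-(x)\|_{\max}\le e^{m/4+r/2}.
\end{align}
The operators $U_\pm$ are self-adjoint, and $U_++U_-=\Pi_n$.
\end{lemma}

\begin{proof}
The first identity is the residue theorem, and the last follows from it by Eq.~\eqref{eq:coherent}. For Eq.~\eqref{eq:split}, take $a=1/2$ and use Eqs.~\eqref{eq:extremal} and~\eqref{eq:tensor}, together with $\frac1\pi\int e^{-mt^2}dt\le1$. Next, let
\begin{align}\label{eq:W}
W(z)=d_n\int\kb{x(z)^{\ox n}}{x^{\ox n}}\,dx.
\end{align}
Since the flow preserves $dx$, we have for real $s,t$
\begin{align}\label{eq:stationary}
W(it-is)=d_n\int\kb{x_t^{\ox n}}{x_s^{\ox n}}\,dx.
\end{align}
Hence $W(it)^*=W(-it)$, and $W(z)^*=W(\bar z)$ by analytic continuation. The operator $U_\pm$ is the contour integral in Eq.~\eqref{eq:u} with $W(z)$ in place of $x(z)^{\ox n}$. The substitution $z\mapsto\bar z$ shows that it is self-adjoint.
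\end{proof}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $\rho=xx^*$, $D=\hD(\rho)$ and $V=\hV(\rho)>0$. Let $r=nD+c\sqrt n$. There is a choice $m=O(\log n)$ for which both $\ip{x^{\ox n}}{u_\pm(x)}$ and $\|u_\pm(x)\|^2$ equal
\[
\Phi(\mp c/\sqrt V)+O(n^{-1/2}\log n),
\]
uniformly for $c$ in bounded sets.
\end{lemma}

\begin{proof}
The kernel $\kappa(z,w)=\ip{x(\bar z)}{x(w)}$ is analytic on $\strip^2$, and $\kappa(-w,w)=1$. At $(z,w)=(-it,it)$ its derivative in $w$ is $\cE(x_t)=D$. By analyticity this derivative is $D$ whenever $z+w=0$. Near the origin we can therefore write
\[
\log\kappa(z,w)=D(z+w)+(z+w)^2q(z,w)
\]
with $q$ analytic. The mixed derivative at the origin gives $2q(0,0)=\|\Omega x\|^2-D^2=V$. Fix a small $t_0>0$ such that $|q-V/2|\le V/4$ for $|z|,|w|\le2t_0$. Put $m=t_0^{-2}\log n$ and $a=n^{-1/2}$. With $z=\pm a+is$ and $w=\pm a+it$,
\begin{align*}
\ip{x^{\ox n}}{u_\pm}&=\pm\frac1{2\pi}\int e^{mw^2-rw}\,\kappa(0,w)^n\,\frac{dt}w,\\
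\|u_\pm\|^2&=\frac1{4\pi^2}\iint e^{m(z^2+w^2)-r(z+w)}\,\kappa(z,w)^n\,\frac{ds\,dt}{zw}.
\end{align*}
Replace $\kappa$ by $\kappa_0=\exp\big(D(z+w)+V(z+w)^2/2\big)$. Then $\kappa_0^n=\EE e^{(z+w)Y}$ with $Y=nD+\sqrt{nV}G$. By Eq.~\eqref{eq:scalar}, the two integrals become the first and second moments of $\Phi(\pm(Y-r)/\sqrt{2m})$. The density of $Y$ is $O(n^{-1/2})$, so both moments are $\Phi(\mp c/\sqrt V)+O(\sqrt{m/n})$.

It remains to bound the cost of the replacement. For $|s|,|t|\le t_0$ and large $n$, every $q'$ on the segment from $q(z,w)$ to $V/2$ satisfies $\re[n(z+w)^2q']\le3V-nV(s+t)^2/4$. Also $|q-V/2|\le C(|z|+|w|)$. Hence
\[
\big|e^{-r(z+w)}(\kappa^n-\kappa_0^n)\big|\le Cn|z+w|^2\,(|z|+|w|)\,e^{-nV(s+t)^2/4}.
\]
Divide by $|zw|$ and integrate. The integral of $n|z+w|^2e^{-nV(s+t)^2/4}$ over $s+t$ is $O(n^{-1/2})$. The remaining integral of $1/|z|$ or $1/|w|$ is $O(\log n)$. The same estimate with $z=0$ gives $O(n^{-1/2})$ for the single integral.

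On the whole contour, $e^{-r(z+w)}\kappa^n$ is bounded, by Eq.~\eqref{eq:normshift} and Cauchy--Schwarz. The same holds for $\kappa_0$, and also when $z=0$. So the region $\max(|s|,|t|)>t_0$ contributes $O(e^{-mt_0^2}\log n)=O(n^{-1}\log n)$.
\end{proof}

For composite null hypotheses we compare $\hD$ with an affine function. An exact supporting hyperplane may fail to exist at a singular state, so we use an approximate one.

\begin{lemma}[Separating observable]\label{lem:ell}
There are Hermitian operators $\ell_n$ on $\cH$ with $\|\ell_n\|_\infty=O(\log n)$ such that
\[
\tr[\rho\ell_n]\ge0\quad\text{for }\rho\in\sA_1,\qquad
\hD(\tau)\ge D_*-\tfrac1n+\tr[\tau\ell_n]\quad\text{for all states }\tau.
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:afw},
\[
\min_{\rho\in\sA_1,\,\tau}\ \ \max_{X=X^*,\ \|X\|_\infty\le C\log n}\big\{\hD(\tau)+\tr[X(\rho-\tau)]\big\}\ge D_*-\tfrac1n.
\]
As $\hD$ is convex and continuous, Sion's theorem gives a single $X$ that works for all $\rho$ and $\tau$. Take $\ell_n=X-\min_{\rho\in\sA_1}\tr[\rho X]\,I$.
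\end{proof}

Measure $\ell_n$ on each of the $n$ systems, call the outcomes $\xi_1,\dots,\xi_n$, and put
\[
Z_n=\frac1{\sqrt n}\sum_j\xi_j,\qquad Q_n=\frac1n\sum_j\xi_j^2.
\]
The same symbols denote the corresponding commuting observables. For $\eta>0$ let $J_\eta=[V_--\eta,V_++\eta]$. The next lemma reduces the lower bounds to a question about these classical variables.

\begin{lemma}[Reduction to a classical tail]\label{lem:reduction}
Fix $c\in\RR$. Suppose that, along an infinite set of $n$, there are $\rho_n\in\sA_n$ and $\sigma_n\in\sB_n$ with $\Dh{\ve}(\rho_n\|\sigma_n)\le nD_*+c\sqrt n$. Then for every $\eta>0$, along the same set,
\begin{align}\label{eq:reduction}
\Pr\nolimits_{\rho_n}\big[Z_n\le c+\eta,\ Q_n\in J_\eta\big]\ge\ve-o(1).
\end{align}
\end{lemma}

\begin{proof}
\emph{1) Symmetric purifications.} Let $R=nD_*+c\sqrt n+\log(1/\ve)$. By Eq.~\eqref{eq:abjt} there is a subnormalized $\tilde\rho_n\le e^R\sigma_n$ with $\|\tilde\rho_n^{1/2}\rho_n^{1/2}\|_1\ge\sqrt\ve$. Average $\rho_n$, $\tilde\rho_n$ and $\sigma_n$ over permutations. This preserves the operator inequality and the probability in Eq.~\eqref{eq:reduction}, and it does not decrease the fidelity. The averaged $\rho_n$ and $\sigma_n$ still satisfy the hypothesis of Lemma~\ref{lem:mult} for $\sA_1$ and $\sB_1$ respectively, which is all we use below.

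Let $\Psi=\rho_n^{1/2}$ and $\tilde\Psi=\tilde\rho_n^{1/2}K$, where $K$ is the partial isometry in the polar decomposition of $\tilde\rho_n^{1/2}\rho_n^{1/2}$. Then $\Psi,\tilde\Psi\in\Sym_n$, $\|\tilde\Psi\|\le1$ and $\ip{\tilde\Psi}\Psi\ge\sqrt\ve$. Since $\tilde\Psi\tilde\Psi^*\le e^R\sigma_n$, Lemma~\ref{lem:mult} gives $|\ip{\tilde\Psi}{y^{\ox n}}|\le e^{R/2}\|y\|_\fid^n$ for all $y$. Use the splitting~\eqref{eq:u} with
\[
m=1,\qquad r=R+\Delta,\qquad\Delta=n^{2/5}.
\]
As in the proof of Eq.~\eqref{eq:split}, every unit vector $x$ satisfies
\begin{align}\label{eq:plus}
|\ip{\tilde\Psi}{u_+(x)}|\le e^{1/4-\Delta/2}.
\end{align}

\emph{2) A single-copy estimate.} Let $L=\ell_n+(D_*-1/n)I$ and $b=1+\|L\|_\infty+\|\ell_n\|_\infty=O(\log n)$. The gap $\Gamma(y)=\cE(y)-\ip y{Ly}$ is nonnegative for all $y$, by Lemma~\ref{lem:ell} and homogeneity. Let $y$ be a unit vector, and move it a distance $s\in(0,1]$ in the direction $Ly-\Omega y$. By Eq.~\eqref{eq:taylor},
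\[
0\le\Gamma(y)-2s\|\Omega y-Ly\|+Cbs^{3/2}.
\]
If $0<\Gamma(y)\le1$ choose $s=\Gamma(y)^{2/3}$, and if $\Gamma(y)=0$ let $s\to0$. We obtain
\begin{align}\label{eq:gradient}
\|\Omega y-Ly\|\le Cb\,\Gamma(y)^{1/3},
\end{align}
which is trivially true for $\Gamma(y)>1$ as well.

From now on let $a=n^{-3/8}$. Taylor's formula gives
\[
e^{aL}y(-a)=y+a(Ly-\Omega y)+a^2\big(\tfrac12L^2y-L\Omega y+\tfrac12y''(0)\big)+O(a^3b^3).
\]
Differentiating $\|y(it)\|^2=1$ twice gives $\re\ip y{y''(0)}=\|\Omega y\|^2$. Therefore
\begin{align}\label{eq:cubic}
\|e^{aL}y(-a)\|^2=1-2a\Gamma(y)+2a^2\|\Omega y-Ly\|^2+O(a^3b^3)\le1+Ca^3b^6.
\end{align}
The last step uses Eq.~\eqref{eq:gradient} and $\sup_{\Gamma\ge0}(Ca^2b^2\Gamma^{2/3}-2a\Gamma)=O(a^4b^6)$.

\emph{3) Restriction to $Z_n\le c+\eta$.} Let $S=\sum_jL_j=\sqrt nZ_n+nD_*-1$, where $L_j$ is $L$ acting on site $j$. Let $\Theta$ be the spectral projection of $S$ for $[r+\Delta,\infty)$. Apply Eq.~\eqref{eq:cubic} with $y=x_t$ inside the integral defining $u_-(x)$. For every unit $x$ we get
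\[
\|\Theta u_-(x)\|\le e^{-a(r+\Delta)}\|e^{aS}u_-(x)\|\le a^{-1}\exp\big(a^2-a\Delta+Cna^3b^6\big).
\]
This is negligible, because $a\Delta=n^{1/40}$ and $na^3=n^{-1/8}$. By the self-adjointness in Lemma~\ref{lem:split}, $\tilde\Psi=U_+^*\tilde\Psi+U_-\tilde\Psi$. Together with Eq.~\eqref{eq:plus}, this yields
\begin{align}\label{eq:tail}
\|\Theta\tilde\Psi\|\le d_n\sup_x|\ip{u_+(x)}{\tilde\Psi}|+d_n\sup_x\|\Theta u_-(x)\|\longrightarrow0.
\end{align}
Since $\Delta=o(\sqrt n)$, we have $Z_n\le c+\eta$ on the range of $I-\Theta$ for large $n$.

\emph{4) Restriction to $Q_n\in J_\eta$.} Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $J_{\eta/2}$ and supported in $J_\eta$. By Eq.~\eqref{eq:coherent},
\begin{align}\label{eq:three}
\ip{\tilde\Psi}{(I-\chi(Q_n))\Psi}=d_n^2\iint\ip{\tilde\Psi}{y^{\ox n}}\,\ip{y^{\ox n}}{(I-\chi(Q_n))x^{\ox n}}\,\ip{x^{\ox n}}\Psi\,dx\,dy.
\end{align}
Each of the three factors has modulus at most $1$. We show that one of them is always negligible, uniformly in $x$ and $y$. Let $\delta=n^{-1/10}$.
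\begin{itemize}
\item Suppose that $\cE(y)\ge D_*+\delta$. By Eq.~\eqref{eq:normshift}, $\|u_-(y)\|\le a^{-1}\exp(-an\delta+Ca\sqrt n+Cna^2)$. With Eq.~\eqref{eq:plus}, the first factor is negligible.
\item Suppose that $|\ip xy|\le1-\delta^2/2$. Write $\chi(v)=\int\hat\chi(t)e^{itv}dt$. The second factor equals
\[
\ip yx^n-\int\hat\chi(t)\,\ip y{e^{it\ell_n^2/n}x}^n\,dt.
\]
For $|t|\le\sqrt n$ and large $n$, the inner product in the integral has modulus at most $1-\delta^2/4$. Since $\hat\chi$ decays faster than every power, this factor is negligible.
\item Suppose that $\max_{\rho\in\sA_1}\|\rho^{1/2}x\|_1\le1-\delta^2/2$. Then the third factor is negligible by Lemma~\ref{lem:mult}.
\end{itemize}
In the remaining case, $x$ is within $\delta$ of a phase multiple of $y$. It is also within $\delta$ of a purification $x^\circ$ of some $\rho^\circ\in\sA_1$. Since $\cE$ is Lipschitz on the unit ball, $\cE(y)<D_*+\delta$ and $\cE(x^\circ)\ge D_*$, both $\cE(x)$ and $\hD(\rho^\circ)$ equal $D_*+O(\delta)$. By compactness, the distance from $\rho^\circ$ to $\sO$ tends to zero uniformly. Moreover $\ip x{\ell_nx}\ge-2b\delta$, so $\Gamma(x)=O(b\delta)$. Now Eq.~\eqref{eq:gradient} and Lemma~\ref{lem:flow}(ii) give
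\[
\|\ell_nx\|^2=\|\Omega x-\cE(x)x\|^2+o(1)=\hV(\rho^\circ)+o(1)\in J_{\eta/4}
\]
for large $n$. In the state $x^{\ox n}$, the variable $Q_n$ is an average of i.i.d.\ variables in $[0,b^2]$ with mean $\|\ell_nx\|^2$. Hoeffding's inequality shows that the second factor is negligible. Hence the expression~\eqref{eq:three} tends to zero.

Combining this with Eq.~\eqref{eq:tail}, we obtain
\[
\sqrt\ve\le\ip{\tilde\Psi}\Psi\le\big|\ip{\tilde\Psi}{(I-\Theta)\chi(Q_n)\Psi}\big|+o(1)\le\|(I-\Theta)\chi(Q_n)\Psi\|+o(1).
\]
The square of the last norm is at most the probability in Eq.~\eqref{eq:reduction}.
\end{proof}

\subsection{Proof of the second-order AEP}

\emph{Proof of (a).} Let $\rho=xx^*$, $D=\hD(\rho)$ and $V=\hV(\rho)$. Suppose first that $V>0$. In Lemma~\ref{lem:gauss}, choose $c$ so that $p=\Phi(c/\sqrt V)$ equals $\ve+Mn^{-1/2}\log n$. For a large enough constant $M$ and all large $n$,
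\[
|\ip{x^{\ox n}}{u_-}|-\sqrt\ve\,\|u_-\|\ge p-\sqrt{\ve p}-Cn^{-1/2}\log n\ge n^{-1/2}.
\]
Lemma~\ref{lem:oneshot}(i) and Eq.~\eqref{eq:split} give
\[
\Dh{\ve}(\rho^{\ox n}\|\sB_n)\le r+\tfrac m2+\log n=nD+\sqrt{nV}\,\Phi^{-1}(\ve)+O(\log n).
\]
For the lower bound take $p=\ve-Mn^{-1/2}\log n$ and apply Lemma~\ref{lem:oneshot}(ii) to $u_+$. This gives $\Dh{\ve}(\rho^{\ox n}\|\sB_n)\ge r-\frac m2-\log n$, which has the same expansion.

If $V=0$, then $\Omega x=Dx$, so $e^{iDt}x$ solves the equation in Lemma~\ref{lem:flow}(i). Hence $x(z)=e^{Dz}x$. By Eq.~\eqref{eq:extremal}, $\|x\|_{\max}\le e^{D/2}$ and $\|x\|_\fid\le e^{-D/2}$. Lemma~\ref{lem:oneshot} with $u=x^{\ox n}$ then gives $\Dh{\ve}(\rho^{\ox n}\|\sB_n)=nD+O(1)$. In both cases the remainder is uniform for $\ve$ in compact subsets of $(0,1)$.

\medskip\noindent
\emph{Proof of (b).} For the upper bound, apply (a) to a state $\rho\in\sO$ with $\hV(\rho)=V_\ve$, and use $\rho^{\ox n}\in\sA_n$. For the lower bound, take any real number
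\begin{align}\label{eq:c}
c>\liminf_{n\to\infty}\frac{\Dh{\ve}(\sA_n\|\sB_n)-nD_*}{\sqrt n}.
\end{align}
Then Lemma~\ref{lem:reduction} applies to some states $\rho_n\in\sA_n$. Fix $s>0$ and let
\[
X=\exp\Big(-\frac{s\ell_n}{\sqrt n}-\frac{s^2\ell_n^2}{2n}\Big)=I-\frac{s\ell_n}{\sqrt n}+O(n^{-3/2}\log^3n).
\]
Since $\tr[\rho\ell_n]\ge0$ on $\sA_1$, condition (P.3) gives
\[
\EE_{\rho_n}e^{-sZ_n-s^2Q_n/2}=\tr[\rho_nX^{\ox n}]\le h_{\sA_1}(X)^n\le1+o(1).
\]
By Markov's inequality and Eq.~\eqref{eq:reduction}, $\log\ve\le s(c+\eta)+s^2(V_++\eta)/2$. Letting $\eta\to0$ and optimizing over $s$ gives $c\ge-\sqrt{2V_+\log(1/\ve)}$, as required.

\medskip\noindent
\emph{Proof of (c).} Take $c$ as in Eq.~\eqref{eq:c}, with the corresponding states $\rho_n$. We use a one-sided form of Stein's method, in the generator approach of~\cite{Bar90}. Let $g:\RR\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,c+\eta]$ and to $0$ on $[c+2\eta,\infty)$. Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $J_\eta$ and supported in $J_{2\eta}$. For $z\in\RR$ and $v\ge0$ define
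\[
f(z,v)=-\chi(v)\int_0^1\EE\,g'\big(sz+\sqrt{(1-s^2)v}\,G\big)\,ds\ \ge0.
\]
By the heat equation, derivatives of the expectation in $v$ are expectations of higher derivatives of $g$. So $f$ and its derivatives up to order two are bounded. Differentiating $\EE g(sz+\sqrt{(1-s^2)v}\,G)$ in $s$ and integrating over $[0,1]$ gives
\begin{align}\label{eq:stein}
v\,\partial_zf(z,v)-zf(z,v)=\chi(v)\big(g(z)-\EE g(\sqrt v\,G)\big).
\end{align}

Let $Z^{(j)}=Z_n-\xi_j/\sqrt n$ and $Q^{(j)}=Q_n-\xi_j^2/n$. Given all the other outcomes, site $j$ is in a state of $\sA_1$, so $\xi_j$ has nonnegative conditional mean. Since $f\ge0$ and $|\xi_j|=O(\log n)$, Taylor's formula gives
\[
0\le\frac1{\sqrt n}\sum_j\EE\big[\xi_jf(Z^{(j)},Q^{(j)})\big]=\EE\big[Z_nf(Z_n,Q_n)-Q_n\partial_zf(Z_n,Q_n)\big]+O(n^{-1/2}\log^3n).
\]
By Eqs.~\eqref{eq:reduction} and~\eqref{eq:stein},
\[
\ve-o(1)\le\EE[\chi(Q_n)g(Z_n)]\le\max_{v\in J_{2\eta},\,v\ge0}\EE g(\sqrt v\,G)+o(1).
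\]
Thus some $v\ge0$ in $J_{2\eta}$ satisfies $\Pr[\sqrt v\,G\le c+2\eta]\ge\ve$. This means $c+2\eta\ge\sqrt v\,\Phi^{-1}(\ve)$, also when $v=0$. Letting $\eta\to0$ gives $c\ge\sqrt{V_\ve}\,\Phi^{-1}(\ve)$, which matches the upper bound in (b).

\medskip\noindent
\emph{Proof of (d).} Identify diagonal states of $n$ qubits with distributions of strings $\omega\in\{0,1\}^n$. Let $\sB_n=\{\sigma^{\ox n}\}$ with $\sigma=(1/4,3/4)$, and let
\[
\sA_n=\big\{P:\ P[\omega_i=1\text{ for all }i\in T]\le2^{-|T|}\ \text{ for all }T\subseteq\{1,\dots,n\}\big\}.
\]
Constraints of this kind appear in Chernoff bounds for dependent variables~\cite{PS97}. Conditions (A.1)--(A.3) and~\eqref{eq:S} are clear. For (A.4), let $X\ge0$ have diagonal entries $X(\omega)$. Linear programming duality gives
\[
h_{\sA_n}(X)=\min\Big\{\sum_Tc_T2^{-|T|}:\ X(\omega)\le\sum_Tc_T\prod_{i\in T}\omega_i\ \text{ for all }\omega,\quad c_T\ge0\text{ for }T\ne\emptyset\Big\}.
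\]
Evaluating at $\omega=0^n$ shows that $c_\emptyset\ge0$ too. So the product of feasible polynomials for $X$ and $Y$ is feasible for $X\ox Y$, which proves (A.4). Here $\hD=D(\cdot\|\sigma)$, the set $\sO$ contains only the uniform distribution, and $V_+=(\log3)^2/4$.

Choose $t>0$ and $\ve'$ with $\ve<\ve'<e^{-2t^2}$. Let $N=\lfloor n/2+t\sqrt n\rfloor$ and $M=2N-n$. Let $P_n$ put mass $\ve'$ uniformly on the strings of weight $N$, and the remaining mass on $0^n$. For $1\le|T|=k\le N$ and large $n$,
\[
2^kP_n[\omega_i=1\text{ for all }i\in T]=\ve'\prod_{j=0}^{k-1}\Big(1+\frac{M-j}{n-j}\Big)\le\ve'\exp\frac{M(M+1)}{2(n-M)}.
\]
The right-hand side tends to $\ve'e^{2t^2}<1$, and the probability vanishes for $k>N$. So $P_n\in\sA_n$ for large $n$. A test with type-I error at most $\ve$ under $P_n$ accepts the strings of weight $N$ with average probability at least $1-\ve/\ve'$. Under $\sigma^{\ox n}$ these strings are equally likely, with total probability at least $(n+1)^{-1}e^{-nD(\pi_n\|\sigma)}$, where $\pi_n=(1-N/n,N/n)$. Therefore
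\[
\Dh{\ve}(\sA_n\|\sB_n)\le nD(\pi_n\|\sigma)+O(\log n)=nD_*-t\sqrt n\log3+O(\log n).
\]
As $t$ increases to $\sqrt{\log(1/\ve)/2}$, the coefficient $t\log3$ tends to $\sqrt{2V_+\log(1/\ve)}$. This proves (d).

\medskip
Finally, the statements for the smoothed max-relative entropy follow from Eq.~\eqref{eq:abjt}. For (a), take $\delta=n^{-1/2}$ and use the uniformity in $\ve$. For the lower bounds in (b) and (c), take $\delta$ fixed and then let $\delta\to0$, using that the coefficients are continuous in $\ve$. The upper bounds transfer directly. \qed

\begin{remark}[The support condition]\label{rem:support}
Without~\eqref{eq:S}, it is natural to set $\hD=+\infty$ on states outside the support of $\sB_1$. The lower bound in (b) can then fail, even for mixtures of products. Take $\sB_n=\{\sigma^{\ox n}\}$ with $\sigma=(1/4,3/4,0)$, and let $\sA_1$ consist of the distributions $(p_0,p_1,p_2)$ with $p_1-p_0\le2K\sqrt{p_2}$. The values $D_*$ and $V_+$ are those of the last example, for every $K>0$. Fix $s>0$ with $e^{-s^2}>\ve$, and consider the i.i.d.\ distribution with $p_2=s^2/n$ and $p_1-p_0=2Ks/\sqrt n$. The symbol $2$ is absent with probability tending to $e^{-s^2}$. Conditioned on this event, a test must have type-I error at most $\ve e^{s^2}+o(1)<1$, and the symbols are i.i.d.\ with bias $Ks/\sqrt n+O(n^{-3/2})$. Chebyshev's inequality for the log-likelihood ratio gives $\Dh{\ve}(\sA_n\|\sB_n)\le nD_*-(Ks\log3-C)\sqrt n$ for large $n$, with $C$ independent of $K$. For large $K$ this is below the bound in (b).
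\end{remark}

\section{Quantum Stein's lemma with composite hypotheses}\label{sec:stein}

\subsection{Operational setting and second-order expansion}

A tester who knows only the two sets must use one measurement for all their elements. The optimal worst-case type-II error is
\[
\beta_\ve(\sA_n\|\sB_n)=\min\{h_{\sB_n}(T):0\le T\le I,\ h_{\sA_n}(I-T)\le\ve\}.
\]
For convex sets, a minimax lemma of~\cite{FFF24} states that $-\log\beta_\ve(\sA_n\|\sB_n)=\Dh{\ve}(\sA_n\|\sB_n)$. So Theorem~\ref{thm:main} applies to $-\log\beta_\ve$. The Rains sets and channel images satisfy (A.1)--(A.4)~\cite{FFF24}, and we obtain the following two cases.

\begin{corollary}
Fix $\ve\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\sB_n$ be the Rains set, consisting of the $\sigma\ge0$ on $A^nB^n$ whose partial transpose has trace norm at most $1$. For every state $\rho$ on $AB$,
\[
-\log\beta_\ve(\{\rho^{\ox n}\}\|\sB_n)=nD^\infty(\rho\|\sB)+\sqrt{n\hV(\rho)}\,\Phi^{-1}(\ve)+O(\log n).
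\]
\item[(ii)] Let $\cN,\cM$ be finite-dimensional channels with $\supp\cN(I)\subseteq\supp\cM(I)$. Let $\sA_n$ and $\sB_n$ be the sets of all output states of $\cN^{\ox n}$ and $\cM^{\ox n}$. Then
\[
-\log\beta_\ve(\sA_n\|\sB_n)=nD^\infty(\sA\|\sB)+\sqrt{nV_\ve}\,\Phi^{-1}(\ve)+o(\sqrt n).
\]
\end{enumerate}
\end{corollary}

\subsection{A finite-blocklength formula for symmetric null hypotheses}

Part (d) shows that $\sA_1$ does not determine the second-order term. In contrast, when the null state is permutation invariant, the alternative enters only through $\sB_1$, up to logarithmic terms.

Let $v\in\Sym_n$ be a unit vector, and let $W$ be as in Eq.~\eqref{eq:W}. By Eq.~\eqref{eq:stationary}, the function $t\mapsto\ip v{W(it)v}$ is positive definite. It is continuous and equals $1$ at $0$. By Bochner's theorem it is the characteristic function of a real random variable $Y_v$. For a permutation-invariant state $\rho_n$, let $q_p(\rho_n)$ be the $p$-quantile of $Y_v+\sqrt2\,G$ with $v=\rho_n^{1/2}$. It depends only on $p$, $\rho_n$ and $\sB_1$.

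\begin{theorem}[Quantile formula]\label{thm:spectrum}
Let $\{\sB_n\}$ satisfy Assumption~\ref{ass}, and let $\sB_1$ contain a positive definite operator. Put $K_n=2\log(2nd_n)+\frac12$. For every permutation-invariant state $\rho_n$ and $\frac1n<\ve<1-\frac1n$,
\[
q_{\ve-1/n}(\rho_n)-K_n\le\Dh{\ve}(\rho_n\|\sB_n)\le q_{\ve+1/n}(\rho_n)+K_n.
\]
\end{theorem}

\begin{proof}
A characteristic function that extends analytically to a strip agrees there with the moment generating function. So $\ip v{W(z)v}=\EE e^{zY_v}$ on $\strip$. With $m=1$, Eq.~\eqref{eq:scalar} gives $\ip v{U_-v}=\Pr[Y_v+\sqrt2\,G\le r]$. In particular $0\le U_\pm\le\Pi_n$.

Let $\Psi=\rho_n^{1/2}$, $r=q_p(\rho_n)$ and $u_\pm=U_\pm\Psi$. Then $\|u_-\|^2\le\ip\Psi{u_-}=p$ and $\|u_+\|^2\le\ip\Psi{u_+}=1-p$. By Eq.~\eqref{eq:split}, $\|u_-\|_{\max}\le d_ne^{1/4+r/2}$ and $\|u_+\|_\fid\le d_ne^{1/4-r/2}$. For $p=\ve+1/n$ we have $p-\sqrt{\ve p}\ge1/(2n)$, and Lemma~\ref{lem:oneshot}(i) gives the upper bound. For $p=\ve-1/n$, Lemma~\ref{lem:oneshot}(ii) gives the lower bound in the same way.
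\end{proof}

If $\sA_n$ and $\sB_n$ are convex and permutation invariant, data processing shows that $\Dh{\ve}(\sA_n\|\sB_n)$ is the infimum of $\Dh{\ve}(\rho_n\|\sB_n)$ over permutation-invariant $\rho_n\in\sA_n$. So Theorem~\ref{thm:spectrum} applies to all families satisfying (A.1)--(A.4) and~\eqref{eq:S}, whether or not they are stable under conditioning.

\section{Discussion}\label{sec:discussion}

Under the support condition, we found the second-order term of the generalized AEP for i.i.d.\ null hypotheses and for null hypotheses stable under conditioning. For all other admissible families we gave two bounds on the coefficient, each of which is attained by some family. The two hypotheses play different roles. Correlations in the alternative affect neither the rate nor the variance, whereas correlations in the null hypothesis can destroy the Gaussian law.

Several questions remain. We have no rate for the $o(\sqrt n)$ terms in Theorem~\ref{thm:main}, since the proof uses compactness near the set of minimizers. We have not evaluated the coefficient for null hypotheses such as the recovery sets of~\cite{FFF24}, or for adaptive adversaries, which need not satisfy Definition~\ref{def:cond}. It would also be useful to have an efficient algorithm for $\hV$ when $\sB_1$ has a semidefinite description.

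\end{document}
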